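# A Short Proof of ε-Optimality for Probabilistically-Switch-Action-on-Failure Automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Probabilistically-Switch-Action-on-Failure automaton (PSAFA) of Aggarwal, Liu and Levitin leaves its current action with probability $\theta_d$ when it is penalized at depth $d$. We give a short, self-contained proof of their main result, for $\theta_d=1/d$ and stationary environments. The Optimistic PSAFA is ε-optimal in every such environment. When the penalty probabilities are not all equal, the Ambivalent PSAFA is ε-optimal exactly when the smallest of them is at most $1/2$, and the Pessimistic PSAFA exactly when it is at most $1/3$. For positive penalty probabilities we also obtain the asymptotic ratios of the action probabilities as the depth grows. All three automata are treated together, by substituting four functions into one balance identity. The stationary distribution is never computed.

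# 1. Introduction

A learning automaton (LA) repeatedly chooses an action, receives a random reward or penalty, and changes its state in response. The subject goes back to Tsetlin (1962) and is surveyed by Narendra & Thathachar (2012). A fixed structure stochastic automaton (FSSA) has transition rules that do not change with time, so in a stationary environment it is a finite Markov chain. A basic question about such a design is whether enough memory brings its performance arbitrarily close to that of the best action (see, for example, Economides & Kehagias, 2002).

Aggarwal, Liu & Levitin (n.d.), cited below as ALL, answer this question for three versions of the PSAFA. They write the balance equations of each version separately, express the state probabilities through products or recurrences, and estimate the sums of these probabilities. The Pessimistic version needs three auxiliary sequences. The detailed derivations are deferred to a companion preprint (Aggarwal, Liu & Levitin, 2022), which was not available for this work.

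In this paper we avoid the individual state probabilities. A linear function of the depth has constant drift in all three automata. This expresses the probability of an action through one boundary term, and one further function determines that term. The argument also covers the boundary values $1/2$ and $1/3$, which turn out to belong to the ε-optimal range. ALL state their criteria with strict inequalities.

The closest other work is in queueing theory. A branch of the Pessimistic PSAFA is a discrete-time version of the chain seen by a tagged customer in a finite-capacity M/M/1 processor-sharing queue. For unlimited capacity, Sengupta & Jagerman (1985) obtained the conditional moments of the sojourn time. Their conditional mean is, up to a factor, our linear function for this automaton. Knessl (1990) gave asymptotic expansions of the conditional moments for large finite capacity. Zhen & Knessl (2009) found the exact transform using a discrete Green's function and contour integrals, and our function $H$ for this automaton is a special case of one of their homogeneous solutions. We claim no new facts about that queue. The use of zero stationary drift is also standard (Glynn & Zeevi, 2008), as are logarithmic test functions at a critical drift (Lamperti, 1960). Our contribution is the short common proof, which relies on no result from these papers.

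Section 2 fixes the terminology. Section 3 proves the theorem and then specializes it to each automaton. Section 4 concludes.

# 2. Fundamental Concepts of Stochastic LA

**Environment.** There are $r\ge2$ actions, indexed modulo $r$. Action $i$ is penalized with a fixed probability $c_i\in[0,1]$, independently of the past, and is otherwise rewarded. Put $c^*=\min_i c_i$.

**Automaton.** The states are the pairs $(i,d)$ with $1\le d\le D$, where $D\ge2$. The states with first coordinate $i$ form *branch* $i$, in which the automaton takes action $i$. We call $d$ the *depth* of the state.

**Performance.** Let $M_D$ be the limit, as time tends to infinity, of the probability of a penalty. The automaton is *ε-optimal* in an environment if $M_D\to c^*$ as $D\to\infty$. When the limiting state probabilities $\pi_{i,d}$ exist, we write

$$p_i=\sum_{d=1}^D\pi_{i,d},\qquad\text{so that}\qquad M_D-c^*=\sum_i p_i\,(c_i-c^*). \tag{1}$$

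Throughout, the environment is fixed, and the constants in $O(\cdot)$ do not depend on $d$ or $D$.

# 3. The PSAF Learning Automaton

We describe the three versions of the automaton Ж$(r,D)$ by one parameter:

$$m=0\ \text{(Optimistic)},\qquad m=1\ \text{(Ambivalent)},\qquad m=2\ \text{(Pessimistic)}.$$

From state $(i,d)$ the transitions are as follows.

1. After a reward, go to $(i,\min(d+1,D))$.
2. After a penalty, *switch* to $(i+1,1)$ with probability $\theta_d=1/d$. Otherwise go to $(i,\min(d+1-m,D))$.

Since $\theta_1=1$, depth $0$ never occurs.

Several displayed formulas are illegible in the copy of ALL used here, including their definition (19) of $\theta_d$. The reading $\theta_d=1/d$ agrees with their rule (31), and it reproduces their two thresholds and their limit $(2c_v-1)/(2c_u-1)$. Remark 2 shows that the growth exponents and the location of the thresholds are insensitive to this reading.

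Two kinds of environment are trivial. If all $c_i$ are equal, then $M_D=c^*$. If some $c_i=0$, then from any state at most $r-1$ successive switches lead to a branch that is never penalized and never left. This eventually happens with probability one, so $M_D=0=c^*$.

**From now on, the $c_i$ are positive and not all equal.** The state $(1,1)$ can then be reached from every state, so the chain has exactly one closed class. This class contains a state $(i,D)$ with $c_i<1$, and that state has a loop. Hence the limiting probabilities $\pi_{i,d}$ exist and form the unique stationary distribution.

Let $\xi_i=c_i\sum_d\pi_{i,d}/d$ be the stationary probability of a switch out of branch $i$. Fix a branch $i$ and write $c=c_i$. For a function $f$ on $\{1,\dots,D+1\}$, define its *drift* by

$$Lf(d)=(1-c)f(d+1)+c\Big(1-\frac1d\Big)f(d+1-m)-f(d),\qquad 1\le d\le D,$$

where the middle term is zero at $d=1$. Let $q$ be the probability that the rules, without the cap at $D$, would move from depth $D$ to depth $D+1$.

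The first assertion below is the Proposition of ALL. It is the case $f=1$ of a more general identity.

**Proposition.** *All the $\xi_i$ have a common value $\xi>0$. Put $w_d=\pi_{i,d}/\xi$ and $J=qw_D\ge0$. Then $\sum_d w_d/d=1/c$, and for every $f$,*

$$f(1)+\sum_{d=1}^D w_d\,Lf(d)=J\,\big[f(D+1)-f(D)\big]. \tag{2}$$

**Proof.** Give state $(i,d)$ the value $f(d)$, and give every state outside branch $i$ the value $0$. The expected change of value in one step is $Lf(d)$ from $(i,d)$ with $d<D$. From $(i,D)$ it is $Lf(D)-q[f(D+1)-f(D)]$. Switches into branch $i$ contribute $\xi_{i-1}f(1)$ in total. In equilibrium the mean change is zero, so

$$\xi_{i-1}f(1)+\sum_d\pi_{i,d}\,Lf(d)=q\,\pi_{i,D}\,\big[f(D+1)-f(D)\big].$$

For $f=1$ we have $Lf(d)=-c/d$, and this equation reads $\xi_{i-1}=\xi_i$. The common value is positive because every $c_i$ is positive. Dividing by it gives both formulas. ∎

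Put $T_i=p_i/\xi=\sum_d w_d$, the mean length of a visit to branch $i$. Then

$$p_i=\frac{T_i}{\sum_jT_j},\qquad \Omega_D:=\frac{p_u}{p_v}=\frac{T_u}{T_v}\quad\text{for any two actions }u,v. \tag{3}$$

**Theorem.** *Let $\theta_d=1/d$ and $m\in\{0,1,2\}$, and let the penalty probabilities be positive and not all equal. Write $c=c_i$ and $T=T_i$. As $D\to\infty$:*

*(a) If $c<\frac1{m+1}$, then $T\sim A_m(c)\,D^{1-\gamma}$, where $\gamma=\dfrac{c}{1-mc}\in(0,1)$ and $A_m(c)$ is a positive constant.*

*(b) If $c=\frac1{m+1}$, then $T=m(m+1)\log D+O(1)$ for $m=1,2$, and $T=1$ for $m=0$.*

*(c) If $c>\frac1{m+1}$, then $T\to\dfrac{m}{(m+1)c-1}$.*

*(d) The automaton is ε-optimal if and only if $c^*\le\frac1{m+1}$.*

**Proof.** Put $\mu=1-(m+1)c$ and $h(d)=d+m-1$. Since $h(d+1-m)=d$,

$$Lh(d)=(1-c)(d+m)+c(d-1)-(d+m-1)=\mu .$$

So the choice $f=h$ in (2) gives

$$m+\mu T=J. \tag{4}$$

*Part (a).* Here $\mu>0$. We choose a function with zero drift. Put $b=c/(1-c)$ and $H(d)=\prod_{k<d}(1+\eta_k)$. Dividing the equation $LH(d)=0$ by $H(d)$ shows that it holds when

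$$\eta_d=\frac{c}{d-c}\ \ (m=0),\qquad \eta_d=\frac bd\ \ (m=1),\qquad \eta_d=b\,\frac{\eta_{d-1}+1/d}{1+\eta_{d-1}},\ \ \eta_0=0\ \ (m=2).$$

In each case $\eta_d>0$ for $d\ge1$, and

$$\eta_d=\gamma/d+O(d^{-2}). \tag{5}$$

This is immediate for $m=0,1$. For $m=2$ we have $b<1/2$ and $b(1+\gamma)=\gamma$. The map $x\mapsto b(x+1/d)/(1+x)$ therefore has derivative between $0$ and $1/2$ for $x\ge0$, and it sends $\gamma/(d-1)$ to $\gamma/d+O(d^{-2})$. The errors $\delta_d=|\eta_d-\gamma/d|$ thus satisfy $\delta_d\le\frac12\delta_{d-1}+O(d^{-2})$ for $d\ge2$. Iterating gives $\delta_d=O\big(\sum_{k\le d}2^{k-d}k^{-2}\big)=O(d^{-2})$, which is (5).

By (5), $\log H(D)-\gamma\log D$ converges, so $H(D)\sim KD^\gamma$ for some $K=K_m(c)>0$. The choice $f=H$ in (2) gives $1=J\eta_DH(D)$. Hence $J\sim D^{1-\gamma}/(\gamma K)$, which tends to infinity. Now (4) proves (a), with

$$A_m(c)=\frac1{\mu\gamma K}. \tag{6}$$

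*Parts (b) and (c).* Here $\mu\le0$. If $m=0$, this forces $c=1$. The branch is then always left from depth $1$, so $T=w_1=1$.

Let $m\in\{1,2\}$. Then (4) gives $0\le J\le m$. We choose $f=h\log h$. Writing $x=h(d)$ and using $Lh=\mu$, we find

$$\begin{aligned}Lf(d)&=\mu\log x+(1-c)(x+1)\log\frac{x+1}{x}+c(d-1)\log\frac dx\\ &=\mu\log x+(1-mc)+O(1/d).\end{aligned}$$

Since $\sum_d w_d/d=1/c$, the error terms contribute $O(1)$ to (2). Also $f(D+1)-f(D)=\log D+O(1)$. Therefore (2) becomes

$$\mu\sum_d w_d\log h(d)+(1-mc)\,T=J\log D+O(1). \tag{7}$$

If $\mu=0$, then $J=m$ by (4), and $1-mc=1/(m+1)$. So (7) is statement (b).

If $\mu<0$, then (4) gives $T=(m-J)/|\mu|\le m/|\mu|$. The first term of (7) is at most zero, so the left side of (7) is bounded above. Hence $J\to0$ and $T\to m/|\mu|$, which is (c).

*Part (d).* Suppose that $c_u=c^*\le\frac1{m+1}$ and $c_v>c_u$. The exponent $1-\gamma$ in (a) is positive and strictly decreasing in $c$. So (a)–(c) give $T_u/T_v\to\infty$, and $p_v\to0$ by (3). This holds for every non-optimal action $v$, so $M_D\to c^*$ by (1).

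Suppose instead that $c^*>\frac1{m+1}$. By (c) and (3), every $p_i$ has a positive limit. Some $c_i$ exceeds $c^*$, so (1) gives $\lim_D M_D>c^*$. ∎

It remains to read off $\Omega_D$ for each automaton. In the next three subsections, $0<c_u<c_v\le1$.

## Ambivalent Ж(r,D)

Here $\gamma=b=c/(1-c)$ and $H(D)=\Gamma(D+b)/[\Gamma(1+b)\Gamma(D)]$. Thus $K=1/\Gamma(1+b)$, and (6) gives $A_1(c)=\Gamma(b)/(1-2c)$. Writing $b_i=c_i/(1-c_i)$, we obtain

$$\Omega_D\sim\begin{cases}\dfrac{(1-2c_v)\,\Gamma(b_u)}{(1-2c_u)\,\Gamma(b_v)}\;D^{\,b_v-b_u}, & c_v<\frac12,\\[2ex] \dfrac{(2c_v-1)\,\Gamma(b_u)}{1-2c_u}\;D^{\,1-b_u}, & c_u<\frac12<c_v,\\[2ex] \dfrac{2c_v-1}{2c_u-1}, & c_u>\frac12.\end{cases}$$

These are the three regimes of ALL. On the boundary $c_u=1/2$, we have $\Omega_D\sim2(2c_v-1)\log D$.

## Optimistic Ж(r,D)

Here $\gamma=c$ and $H(D)=\Gamma(1-c)\Gamma(D)/\Gamma(D-c)$. Thus $K=\Gamma(1-c)$ and $A_0(c)=1/[c\,\Gamma(2-c)]$. The estimate $T\sim A_0(c)D^{1-c}$ also holds at $c=1$, by (b). Hence

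$$\Omega_D\sim\frac{c_v\,\Gamma(2-c_v)}{c_u\,\Gamma(2-c_u)}\;D^{\,c_v-c_u}.$$

In the copy of ALL used here, the sentence after their (30) reads as though this growth were linear in $D$. The exponent is $c_v-c_u$, and their conclusion that $\Omega_D\to\infty$ stands.

## Pessimistic Ж(r,D)

Writing $b_i'=c_i/(1-2c_i)$, we obtain

$$\Omega_D\sim\begin{cases}\dfrac{A_2(c_u)}{A_2(c_v)}\;D^{\,b'_v-b'_u}, & c_v<\frac13,\\[2ex] \dfrac{(3c_v-1)\,A_2(c_u)}{2}\;D^{\,1-b'_u}, & c_u<\frac13<c_v,\\[2ex] \dfrac{3c_v-1}{3c_u-1}, & c_u>\frac13.\end{cases}$$

These are again the three regimes of ALL, with the finite limit made explicit. On the boundary $c_u=1/3$, we have $\Omega_D\sim3(3c_v-1)\log D$.

In summary, part (d) and the two trivial cases show that the Optimistic automaton is ε-optimal in every stationary environment. Unless all penalty probabilities coincide, the Ambivalent automaton is ε-optimal exactly when $c^*\le1/2$, and the Pessimistic automaton exactly when $c^*\le1/3$.

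The following two remarks are not needed for the theorem.

**Remark 1 (the Pessimistic constant).** Let $m=2$ and $c<1/3$, and put $G(z)=\sum_{d\ge1}H(d)z^{d-1}$. Multiplying $LH(d)=0$ by $dz^{d-1}$ and summing gives $(1-z)(1-c-cz)G'=(1-cz)G$. Since $G(0)=1$, it follows that $G(z)=(1-bz)^\gamma(1-z)^{-1-\gamma}$. On the other hand, $H(d)\sim Kd^\gamma$ implies $G(z)\sim K\,\Gamma(1+\gamma)(1-z)^{-1-\gamma}$ as $z\uparrow1$. Comparing the two and using $1-b=1/(1+\gamma)$, we get

$$A_2(c)=\frac{(1+\gamma)^\gamma\,\Gamma(\gamma)}{1-3c}.$$

**Remark 2 (other switching probabilities).** Suppose only that $0<\theta_d\le1$ and $\theta_d=1/d+O(d^{-2})$, with $\theta_1=1$ if $m=2$. The Proposition holds with $\theta_d$ in place of $1/d$. It gives $T\ge1/c$ and $\sum_d w_d/d=O(1)$. Now $Lh(d)=\mu+O(1/d)$, so (4) becomes $J=\mu T+O(1)$. For $\mu<0$ this shows that $T$ is bounded. For $\mu>0$, replace $1/d$ by $\theta_d$ in the formulas for $\eta_d$, so that $\eta_d=c\theta_d/(1-c\theta_d)$ when $m=0$. The proof of (5) is unchanged, and (a) holds with the same exponent and a possibly different constant.

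# 4. Conclusions and Future Work

The thresholds $1$, $1/2$ and $1/3$ have a common source. Each is the penalty probability at which the drift $1-(m+1)c$ of the linear function $h$ changes sign. Below the threshold, the mean visit to a branch grows like a power of $D$, and the exponent is larger for better actions. Above the threshold, the mean visit stays bounded, so additional depth cannot eliminate the inferior actions.

Our results concern only limiting probabilities in stationary environments. Convergence times and non-stationary environments are not addressed, and it would be interesting to see whether equally simple test functions apply to them.

**References**

Aggarwal, P. S., Liu, C., & Levitin, L. (n.d.) *An Analytical Model of a New Type of Learning Automata*. Boston University. Cited as ALL.

Aggarwal, P. S., Liu, C., & Levitin, L. (2022) A New Class of Learning Automata: The Probabilistically-Switch-Action-on-Failure Automaton: Part 1 – Analytical Models, *TechRxiv* preprint 19425761.

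Economides, A. A., & Kehagias, A. (2002) The STAR automaton: expediency and optimality properties, *IEEE Transactions on Systems, Man and Cybernetics, Part B, vol. 32*(6), pp. 723–737.

Glynn, P. W., & Zeevi, A. (2008) Bounding stationary expectations of Markov processes, in *Markov Processes and Related Topics: A Festschrift for Thomas G. Kurtz, IMS Collections, vol. 4*, pp. 195–214.

Knessl, C. (1990) On finite capacity processor-shared queues, *SIAM J. Appl. Math., vol. 50*, pp. 264–287.

Lamperti, J. (1960) Criteria for the recurrence or transience of stochastic process. I, *J. Math. Anal. Appl., vol. 1*, pp. 314–330.

Narendra, K. S., & Thathachar, M. A. L. (2012) *Learning Automata: An Introduction*. Dover Publications.

Sengupta, B., & Jagerman, D. L. (1985) A conditional response time of the M/M/1 processor-sharing queue, *AT&T Technical Journal, vol. 64*(2), pp. 409–421.

Tsetlin, M. L. (1962) On the behavior of finite automata in random media, *Autom. Remote Control, vol. 22*, pp. 1210–1219.

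Zhen, Q., & Knessl, C. (2009) On sojourn times in the finite capacity M/M/1 queue with processor sharing, arXiv:0907.2908.
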